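# Breaking the Kernel Barrier in Random Feature Regression with Label-Aware Data Augmentation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ridge regression on frozen features needs of order $d^k$ samples to learn parities or single-index polynomials of degree $k$ in dimension $d$. We determine whether data augmentation can remove this barrier. It cannot if the transformed input is drawn without looking at the label. If it may depend on the label, the barrier disappears. Random masking, applied with a class-dependent probability and no change of labels, learns every $k$-junta from $O(\log d)$ samples. More generally, for any dot-product kernel with positive coefficients, one ridge fit on suitably augmented data approximates any continuous symmetric learning rule. For ReLU random features, every low-degree estimator is reproduced with polynomial width and polynomially many views. In particular, single-index polynomials of any degree are learned from almost linearly many samples.

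## 1 Introduction

When only a linear readout is trained, data augmentation (DA) is usually understood as a regularizer [1, 2, 3] or as a way of imposing a known symmetry [4, 5, 6]. Morisset, Durmus and Hardy [7] recently considered schemes in which both the new input and the new label may depend on the whole labelled sample. In the proportional regime, and under a stability assumption, they show that such a scheme acts through its mean features and a deterministic anisotropic penalty. This leaves open what the schemes of their framework can achieve without those restrictions.

The natural benchmark is the gap between frozen and learned features. Kernel and random feature regression need about $d^k$ samples for degree-$k$ targets, even when the target depends on $k$ coordinates or on one direction [8, 9, 10]. Adaptive algorithms and trained networks learn single-index polynomials from nearly $d$ samples [11, 12]. A known symmetry saves a factor governed by the group [5], but does not discover unknown structure. Analyses of DA in feature learning, such as [13, 14], train the hidden layer. We show that DA can close the gap with no trained features at all. Our contributions are the following.

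- We extend the $d^k$ lower bound to all schemes whose input transformation ignores the label, for any features and any transformation of the labels (Theorem 1).
- We prove that class-dependent random masking reduces the sample size for juntas from $d^k$ to $O(\log d)$ (Theorem 2).
- We prove that augmented ridge regression with a fixed standard kernel can imitate any continuous symmetric learning rule, at polynomial cost for low-degree rules (Theorem 3). Section 4 applies this to single-index models and noisy sparse polynomials.

Theorem 1 adapts the dimension argument presented in [10]. The mechanism behind Theorem 2 is Valiant's elimination rule [15], carried out here by least squares. Class-dependent policies have been studied empirically in [16]. Theorem 3 is an analogue of the emulation theorem of Abbe and Sandon for SGD [17]. They design a network and use many adaptive steps, whereas here the network is given, samples are transformed separately, and one convex quadratic is minimized. Representing symmetric rules through sample averages is standard [18]. The universality of [19] concerns Gaussian surrogates and is a different notion.

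### 1.1 Notation

We write $\mathbb S$ for the sphere of radius $\sqrt d$ in $\mathbb R^d$, $d\ge4$. It contains the cube $\{\pm1\}^d$. We set $\chi_T(x)=\prod_{j\in T}x_j$, and $\odot$ is the entrywise product. For a function $\psi$ of one sample, $\bar\psi=n^{-1}\sum_i\psi(Z_i)$. The constants $c,C>0$ may vary between lines. They depend only on the kernel and on parameters declared fixed, such as the degree $k$.

## 2 Settings

The dataset is $Z=(Z_i)_{i\le n}$, with $Z_i=(X_i,Y_i)$. Let $P$ be the law of a test input, $\|\cdot\|_P$ the norm of $L^2(P)$, and $f_\star$ the regression function. The excess error of $f$ is $\mathcal G(f)=\|f-f_\star\|_P^2$.

As in [7], a *scheme* maps a sample $z$ and an independent seed $\eta$ to a *view* $(\tau_{\mathtt x}(z,\eta),\tau_{\mathtt y}(z,\eta))$. It is fixed before the data are seen, and has no access to the other samples. For a kernel $K$ with Hilbert space $\mathcal H$, $\alpha\in[0,1]$ and $\lambda>0$, the estimator $\hat f$ minimizes

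$$\frac{1-\alpha}{n}\sum_i\big(Y_i-f(X_i)\big)^2+\frac\alpha n\sum_i\mathbb E_\eta\big(\tau_{\mathtt y}(Z_i,\eta)-f(\tau_{\mathtt x}(Z_i,\eta))\big)^2+\lambda\|f\|_{\mathcal H}^2. \tag{1}$$

For $K(x,x')=\varphi(x)^\top\varphi(x')$ this is the estimator of [7]. We assume that $K(x,x)$ and $\mathbb E_\eta[\tau_{\mathtt y}^2+K(\tau_{\mathtt x},\tau_{\mathtt x})]$ are bounded on bounded sets of samples. A scheme is *label-blind* if $\tau_{\mathtt x}((x,y),\eta)$ does not depend on $y$, and *label-aware* otherwise.

Except in Theorem 1, we take

$$K(x,x')=h(\langle x,x'\rangle/d),\qquad h(t)=\sum_{l\ge0}h_lt^l,\quad h_l\ge0,\quad h(1)=1,$$

for inputs of norm at most $\sqrt d$. Theorem 3 needs this form only on $\mathbb S$, and uses the following conditions.

**H1.** $h_l>0$ for all $l$.

**H2.** $h_l\ge c(l+1)^{-a}$ for all $l$ and some fixed $a$.

The Gaussian kernel satisfies H1. The kernel of ReLU random features with Gaussian biases satisfies H2 (Appendix A).

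The *cost* $\mathfrak c$ of a scheme with ridge $\lambda\le1$ is the larger of $1/\lambda$ and the supremum of the absolute labels used in (1). It controls the resources needed in a finite model.

**Proposition 1.** *Suppose $K(x,x')=\mathbb E[\varphi(x;w)\varphi(x';w)]$ and $\sup_x\mathbb E\varphi(x;w)^4\le m_4$. Let $\hat f_{p,V}$ use the features $p^{-1/2}(\varphi(x;w_j))_{j\le p}$, with i.i.d. $w_j$, and $V$ independently drawn views per sample. For every dataset,*

$$\mathbb E\|\hat f_{p,V}-\hat f\|_P^2\le8\,\mathfrak c^6\,(m_4/p+1/V).$$

**Example: class-dependent masking.** Let $y\in\{0,1\}$, let $m\in\{0,1\}^d$ be a random mask, and let $\gamma\in(0,1]$. Labels are never changed. An input of class 0 is always replaced by $x\odot m$. An input of class 1 is replaced by $x\odot m$ with probability $\gamma$, and is otherwise left intact. This has the form of the label-aware mixtures in [7, Appendix A]. It is label-blind when $\gamma=1$.

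## 3 Main results

We begin with the barrier. Let $N_j$ be the dimension of the spherical harmonics of degree $j$, so that $N_j\sim d^j/j!$.

**Theorem 1.** *Consider any kernel, any $\alpha$ and $\lambda$, any label-blind scheme, and i.i.d. samples with inputs drawn from $P$.*

1. *Let $P$ be uniform on the cube and $Y=(1+\chi_T(X))/2$, with $T$ a uniformly random $k$-set. Then $\mathbb E\,\mathcal G(\hat f)\ge\frac14\big(1-(n+1)/\binom dk\big)$.*
2. *Let $P$ be uniform on $\mathbb S$ and $Y=g(\langle w,X\rangle)+\sigma\xi$. Here $g$ is a polynomial, $w$ is a uniformly random unit vector and $\xi$ is independent standard Gaussian noise. Let $a_j$ be the norm of the degree-$j$ harmonic component of $f_\star$. Then $\mathbb E\,\mathcal G(\hat f)\ge\sum_ja_j^2(1-n/N_j)_+$.*

A *$k$-junta* is a function of at most $k$ coordinates. Call the inputs *$\ell$-rich* if every sign pattern on at most $\ell$ coordinates occurs among them.

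**Theorem 2.** *Fix $k\ge1$ and use class-dependent masking in one of the following settings.*

- *(a) Coordinates are kept independently with any fixed probability $q\in(0,1)$, and $h$ is a polynomial of degree $D\ge2k$ with positive coefficients.*
- *(b) The kept set is uniform among sets of size at most $k$, and $h_0,\dots,h_{2k}>0$. In this case put $D=k$.*

*Let $\alpha,\varepsilon\in(0,1]$, $\gamma\le\big(\alpha\varepsilon^2/(nd^{C})\big)^2$ and $\lambda=\gamma^{3/2}$. If the inputs $X_i\in\{\pm1\}^d$ are $(D+k)$-rich and $Y_i=f_\star(X_i)$ for a $\{0,1\}$-valued $k$-junta $f_\star$, then*

$$\max_{x\in\{\pm1\}^d}|\hat f(x)-f_\star(x)|\le\varepsilon .$$

By a union bound, uniform inputs are $\ell$-rich with probability at least $1-\delta$ once $n\ge2^\ell(\ell\log(2d)+\log(1/\delta))$. So $O(\log d)$ samples suffice at polynomial cost, which is the information-theoretic order for fixed $k$. With the same masks and $\gamma=1$, Theorem 1 requires $\Omega(d^k)$ samples, whatever the ridge. Polynomial width cannot be avoided, since a space approximating all $k$-parities has dimension of order $d^k$ [10].

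A *learning rule* $\mathcal A$ maps datasets in $\mathcal Z^n$, where $\mathcal Z\subset\mathbb S\times\mathbb R$, to functions on $\mathbb S$. It is *symmetric* if it ignores the order of the samples. It has *complexity $R$ and output degree $k$* if

$$\mathcal A(Z)=\sum_{m\le R}\bar\psi_m^{\,L_m}F_m, \tag{2}$$

where the $\psi_m:\mathcal Z\to[-1,1]$ are measurable, the integers $L_m$ lie in $[0,\log R]$, and the $F_m$ are polynomials of degree at most $k$ bounded by $R$ on $\mathbb S$.

**Theorem 3.** *Let $P$ be any probability measure on $\mathbb S$, let $\alpha=1$ and $\varepsilon\in(0,1)$. In each case below there are a scheme and a ridge $\lambda>0$ such that*

$$\sup_{Z\in\mathcal Z^n}\|\hat f-\mathcal A(Z)\|_P\le\varepsilon .$$

1. *H1 holds, $\mathcal Z$ is compact, $\mathcal A$ is symmetric, and $(Z,x)\mapsto\mathcal A(Z)(x)$ is continuous.*
2. *H2 holds, and $\mathcal A$ has complexity $R$ and fixed output degree $k$.*

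*The augmented inputs lie in a finite subset of $\mathbb S$. In case 2, the size of this set and the cost are at most $(Rd/\varepsilon)^C$.*

The guarantee is uniform over datasets. The scheme depends on the kernel, but not on the random weights of a network approximating it.

The proof has two ingredients. First, suppose that all samples can emit the same input, each with its own probability. An interpolator then fits at that input a weighted mean of the labels. This is a ratio of two sample averages, and sums of such ratios approximate (2). Second, the ratios computed at different inputs must be added up at the test point. The next proposition shows that kernel interpolation can perform this sum. We write $K_S$ for the Gram matrix of a finite set $S$, and $I_Sv$ for the minimum-norm interpolant of $v$ on $S$.

**Proposition 2.** *Assume H1. Let $F_1,\dots,F_M$ be polynomials of degree at most $k$, bounded by $B\ge1$ on $\mathbb S$, and let $\varepsilon\in(0,1)$. There are a finite set $S\subset\mathbb S$ with $K_S\succ0$ and a colouring $m:S\to\{1,\dots,M\}$ with classes of equal size such that, for all $\beta\in[0,2]^M$,*

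$$\Big\|I_Sv_\beta-\sum_m\beta_mF_m\Big\|_P\le\varepsilon,\qquad\text{where } v_\beta(s)=M\beta_{m(s)}F_{m(s)}(s).$$

*Under H2, $|S|$ and $\|K_S^{-1}\|_{\rm op}$ are at most $(MBd/\varepsilon)^C$.*

Proposition 2 is proved in Appendix C, and the three theorems in Appendix D.

## 4 Applications

In this section H2 holds, $\alpha=1$, and the samples are i.i.d. with inputs drawn from $P$. By Proposition 1, each statement also holds for ReLU random features, with polynomial width and polynomially many views. Proofs are in Appendix E.

### 4.1 Low-degree estimators

Low-degree polynomials are a standard model of efficient estimation in high dimension [20].

**Corollary 1.** *Let $\psi_1,\dots,\psi_J:\mathcal Z\to[-1,1]$. Let $\mathcal A(Z)(x)$ be a polynomial of fixed degree $L$ in the coordinates of $x$ and the variables $\psi_j(Z_i)$, with coefficients bounded by $B\ge1$. There is a scheme of cost at most $(ndJB/\varepsilon)^C$ such that, for every law of the labels given the inputs,*

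$$\big(\mathbb E\,\mathcal G(\hat f)\big)^{1/2}\le\big(\mathbb E\,\mathcal G(\mathcal A(Z))\big)^{1/2}+\varepsilon .$$

### 4.2 Single-index models

**Corollary 2.** *In the model of Theorem 1(2), fix a polynomial $g$ of degree $k\ge1$, and fix $\sigma\ge0$ and $\delta>0$. Let $d$ be large. Suppose $n\ge d$ if $g$ is not even, and $n\ge d^{1+\delta}$ if $g$ is even. Then one scheme of cost at most $n^C$ satisfies $\mathbb E\,\mathcal G(\hat f)\le Cd/n$ for every unit vector $w$.*

The scheme may depend on $g$ and $\sigma$, as may the schemes covered by the lower bound. As $d\to\infty$, $a_k^2$ tends to $k!$ times the squared leading coefficient of $g$. Label-blind schemes therefore need $\Omega(d^k)$ samples for the same problem.

### 4.3 Sparse polynomials with noise

**Corollary 3.** *Fix $k\ge1$ and $c_0\in(0,1)$, and let $P$ be uniform on the cube. There is a scheme of cost at most $d^C$ with the following property. If $|Y|\le1$, $f_\star$ has degree at most $k$, and its nonzero Fourier coefficients have modulus at least $c_0$, then $\mathbb E\,\mathcal G(\hat f)\le C(1/n+1/d)$ for $n\ge C\log d$.*

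This includes juntas whose labels are flipped at any fixed rate below $1/2$.

## 5 Conclusion

Once augmentation may look at the label, freezing the representation no longer forces the sample sizes of kernel methods. It still forces a large width.

These results are not yet training recipes. Theorem 2 needs noiseless labels and a polynomial imbalance between the classes. It also needs the dot-product form inside the ball, which excludes the ReLU kernel. Theorem 3 covers noise and ReLU features, but its views are synthetic and carry large labels. The exponents in the cost are not optimized. We do not know whether label-preserving schemes can match Corollaries 2 and 3, or whether even links can be learned from $O(d)$ samples at polynomial cost.

## A Sufficient conditions and finite models

Let $w\sim N(0,I_d)$ and $b\sim N(0,1)$. On $\mathbb S$, the feature $(\langle w,x\rangle/\sqrt d+b)_+$ has $h(t)=\kappa((1+t)/2)$, where $\kappa$ is the arc-cosine kernel. It satisfies $\kappa(0)=1/\pi$, $\kappa'(0)=1/2$ and $\kappa''(t)=1/(\pi\sqrt{1-t^2})$. Its coefficients are therefore nonnegative, with $\kappa_{2l}\ge c(l+1)^{-5/2}$. Hence $h_l\ge\kappa_{2l}\binom{2l}l4^{-l}\ge c(l+1)^{-3}$, which is H2. An additional ReLU layer replaces $h$ by $\kappa\circ h$, whose coefficients are at least $h_l/2$. So H2 holds at every fixed depth.

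The feature $\exp(\langle w,x\rangle/\sqrt d-\|x\|^2/(2d)-1/2)$ gives $h(t)=e^{t-1}$ on the whole ball, with $m_4\le e^4$. It can be used in Theorem 2(b). The kernels of Theorem 2(a) already have at most $(d+1)^D$ features.

**Proof of Proposition 1.** Write (1) as $\int(y-f(u))^2d\mu+\lambda\|f\|^2_{\mathcal H}$ for a probability measure $\mu$ with labels bounded by $B$. Let $\mu_V$ be its sampled version, $\Sigma_V$ the associated covariance operator on $\mathcal H$, and $f_V$ the kernel estimator for $\mu_V$. Comparison with $f=0$ gives $\|\hat f\|_{\mathcal H}\le B/\sqrt\lambda$. The optimality conditions give

$$(\Sigma_V+\lambda)(f_V-\hat f)=\int(y-\hat f(u))K(u,\cdot)\,d(\mu_V-\mu).$$

The right side is an average of $nV$ independent centred terms with second moments at most $4B^2/\lambda$. Thus $\mathbb E\|f_V-\hat f\|_P^2\le4B^2/(\lambda^3V)$.

Condition on $\mu_V$. Let $K_p$ be the kernel of the $p$ features, so that $\mathbb E|K_p-K|^2\le m_4/p$ pointwise. Regard both kernels as integral operators against $\mu_V$. Then $r=(K_p+\lambda)^{-1}y$ has norm at most $B/\lambda$ in $L^2(\mu_V)$, and

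$$\hat f_{p,V}-f_V=(K_p-K)r+K(K+\lambda)^{-1}(K-K_p)r .$$

Bounding the norms of $K$ and $K_p-K$ by their Hilbert–Schmidt norms gives $\mathbb E\|\hat f_{p,V}-f_V\|_P^2\le4m_4B^2/(\lambda^4p)$. Combine the two bounds. ∎

## B Technical preliminaries

**Lemma 1.** *For integers $J>L\ge0$ there are $a_j\in[1/16,1/8]$ and $|c_j|\le200^J$ such that*

$$\sup_{|t|\le1}\Big|t^L-\sum_{j=1}^J\frac{c_j}{1+a_jt}\Big|\le8^L(2/7)^J .$$

*Proof.* Take $a_j=(1+j/J)/16$ and $U(t)=\prod_j(1+a_jt)=\sum_ie_it^i$, so that $0\le e_i\le\binom Ji8^{-i}$. Put $U_0(t)=t^L\sum_{i<J-L}e_it^i$. On $[-1,1]$ we have $|t^LU-U_0|\le2^J8^{L-J}$ and $U\ge(7/8)^J$. So $U_0/U$ has the stated accuracy.

Since $\deg U_0<J$, partial fractions give $c_j=U_0(-1/a_j)/\prod_{i\ne j}(1-a_i/a_j)$. The numerator has modulus at most $16^J(9/8)^J=18^J$. The denominator has modulus at least $(j-1)!(J-j)!/(2J)^{J-1}\ge(4e)^{-J}$. Finally, $72e<200$. ∎

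**Lemma 2.** *Let $\Pi,\Pi'$ be the projections on independent uniformly random planes in $\mathbb R^d$. For a unit vector $x$, $u\ge0$ and $\delta\le1/2$,*

$$\mathbb E\|\Pi x\|^{2u}\le\frac1{u+1},\qquad\mathbb P\big(\|\Pi\Pi'\|_{\rm op}^2\ge1-\delta^2\big)\le16\delta .$$

*Proof.* The squared distance from $x$ to the first plane has distribution function $s^{(d-2)/2}\le s$ on $[0,1]$. This gives the first bound. Take a $\delta$-net, of size at most $4/\delta$, of the unit circle of the second plane. On the event considered, some net point is within $2\delta$ of the first plane. For each net point this has probability at most $4\delta^2$. ∎

We also use polarization, which turns a product of averages into powers of averages:

$$\prod_{j=1}^L\bar\psi_j=\frac{L^L}{2^LL!}\sum_{\epsilon\in\{\pm1\}^L}\epsilon_1\cdots\epsilon_L\Big(\frac1L\sum_j\epsilon_j\bar\psi_j\Big)^L. \tag{3}$$

## C Interpolation on great circles: proof of Proposition 2

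Rescale $\mathbb S$ to the unit sphere. Draw $Q$ independent uniformly random orthonormal pairs $(e_A,e_A')$. Let $\Pi_A$ project on the plane of pair $A$, and put $r_A(x)=\|\Pi_Ax\|$. For an integer $t$, set $N=Mt$ and $\theta_j=2\pi j/N$. Let $S$ consist of the points

$$s_{A,j}=\cos\theta_j\,e_A+\sin\theta_j\,e_A',\qquad A\le Q,\quad j\in\mathbb Z_N,$$

and colour $s_{A,j}$ by $j$ modulo $M$. The colours alternate rapidly along each circle. We show that this oscillation dies out away from the circles.

Put $\delta=1/(32Q^2)$ and $\rho=\sqrt{1-\delta^2}$. Let $t_0$ be the least integer with $8Q^2\rho^{2t_0}\le\delta^2$. It is polynomially bounded in $Q$. We choose $Q$, and then $t\ge t_0+k$, in Step 4. By Lemma 2, with probability at least $3/4$,

$$\|\Pi_A\Pi_{A'}\|_{\rm op}\le\rho\quad\text{for all }A\ne A'. \tag{4}$$

Steps 1 and 2 assume (4). For $v:S\to\mathbb C$, write

$$v(s_{A,j})=\sum_{\omega\in\mathbb Z_N}\hat v(A,\omega)e^{i\omega\theta_j},\qquad|v|^2=N^{-1}\sum_{s\in S}|v(s)|^2=\sum_{A,\omega}|\hat v(A,\omega)|^2 .$$

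Let $|\omega|$ be the distance from $\omega$ to $N\mathbb Z$.

**Step 1: one circle.** Let $\zeta_l$ be a simple random walk on $\mathbb Z$ at time $l$. Set $\Lambda_\omega=\sum_lh_l\,\mathbb P(\zeta_l\equiv\omega\bmod N)>0$ and

$$g_{A,\omega}(x)=\frac1{N\Lambda_\omega}\sum_je^{i\omega\theta_j}K(x,s_{A,j}).$$

Let $(r,\theta)$ be the polar coordinates of $\Pi_Ax$. Since $\cos^l\theta=\mathbb Ee^{i\zeta_l\theta}$,

$$g_{A,\omega}(x)=\Lambda_\omega^{-1}\sum_lh_lr^l\,\mathbb E\big[e^{i\zeta_l\theta}\mathbf 1\{\zeta_l\equiv\omega\}\big].$$

Only $l\ge|\omega|$ contribute, and the $h_l$ are positive. Therefore

$$g_{A,\omega}(s_{A,j})=e^{i\omega\theta_j},\qquad|g_{A,\omega}(x)|\le r_A(x)^{|\omega|}. \tag{5}$$

Define $\mathcal Jv=\sum_{A,\omega}\hat v(A,\omega)g_{A,\omega}$ and $\mathcal Rv=(\mathcal Jv)|_S-v$. By Cauchy–Schwarz, $\|\mathcal Jv\|_\infty\le\sqrt{QN}\,|v|$. At a point of $S$, only the other circles contribute to $\mathcal Rv$, and for them $r_A\le\rho$. Hence, if $v$ has only frequencies $|\omega|\ge u$,

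$$|\mathcal Rv|^2\le2Q^2\rho^{2u}\delta^{-2}|v|^2. \tag{6}$$

**Step 2: stability of interpolation.** For $z\in\mathbb C^S$,

$$z^*K_Sz=\sum_lh_l\Big\|\sum_AT_{A,l}\Big\|^2,\qquad T_{A,l}=\sum_jz_{A,j}\,s_{A,j}^{\otimes l}.$$

By (4), $|\langle T_{A,l},T_{A',l}\rangle|\le\rho^l\|T_{A,l}\|\|T_{A',l}\|$ for $A\neq A'$. Since $Q\rho^{t_0}\le1/2$,

$$z^*K_Sz\ge\frac12\sum_A\sum_{l\ge t_0}h_l\|T_{A,l}\|^2 .$$

The right side is a block-diagonal form with circulant blocks. Its eigenvalue at frequency $\omega$ is at least $Nb(|\omega|)/2$, where

$$b(u)=\min_{j\in\mathbb Z,\ |j|\le u}\ \sum_{l\ge t_0}h_l\,\mathbb P(\zeta_l=j)>0$$

does not depend on $N$. Thus $K_S\succeq\frac12b(N)I$. Moreover, if $v$ has only frequencies $|\omega|<t_0$, then $\|I_Sv\|_\infty^2\le v^*K_S^{-1}v\le2|v|^2/b(t_0)$.

Let $\Gamma=\sup_{|v|\le1}\|I_Sv\|_\infty$, which is finite. Split $v=v_{\rm lo}+v_{\rm hi}$ at frequency $t_0$. The function $\mathcal Jv_{\rm hi}$ is a combination of kernel sections at $S$, so it is its own interpolant. Hence

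$$I_Sv=I_Sv_{\rm lo}+\mathcal Jv_{\rm hi}-I_S\mathcal Rv_{\rm hi}.$$

By (6), $|\mathcal Rv_{\rm hi}|\le|v|/2$. It follows that

$$\Gamma\le2\sqrt{2/b(t_0)}+2\sqrt{QN}. \tag{7}$$

So $\Gamma$ grows only as $\sqrt t$, however fast the coefficients of $h$ decay.

**Step 3: polynomials are reproduced.** Let $(\phi_i)$ be an orthonormal basis of the polynomials of degree at most $k$, for the uniform measure $\nu$. Put $\Delta(x)=\sum_i(\phi_i-I_S\phi_i)(x)^2$. Here $I_S\phi_i$ is the orthogonal projection of $\phi_i$ in $\mathcal H$ on the kernel sections at $S$.

The residual $\phi_i-I_S\phi_i$ has norm at most $\|\phi_i\|_{\mathcal H}$ and vanishes at the i.i.d. uniform points $e_1,\dots,e_Q$. Let $\Sigma$ be the covariance operator of $\nu$ on $\mathcal H$, and $\hat\Sigma$ that of these points. Then

$$\int\Delta\,d\nu\le\|\Sigma-\hat\Sigma\|_{\rm HS}\sum_i\|\phi_i\|_{\mathcal H}^2,\qquad\mathbb E\|\Sigma-\hat\Sigma\|_{\rm HS}\le Q^{-1/2}.$$

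The eigenvalue of $K$ on harmonics of degree $j$ is at least that of $h_j\langle x,x'\rangle^j$, namely $h_jj!/(d(d+2)\cdots(d+2j-2))$. So the sum above is at most $Cd^{2k}$.

The function $\Delta$ does not depend on the basis, and the law of $S$ is rotation invariant. Thus $\mathbb E\Delta(x)$ is constant in $x$, and $\mathbb E\int\Delta\,dP\le Cd^{2k}/\sqrt Q$. By Markov's inequality and Lemma 2, there is a realization satisfying (4) together with

$$\int\Delta\,dP\le\frac{4Cd^{2k}}{\sqrt Q},\qquad\int\sum_Ar_A^{2(t-k)}\,dP\le\frac{4Q}{t-k}. \tag{8}$$

**Step 4: conclusion.** Put $F=\sum_m\beta_mF_m$ and $v'=v_\beta-F|_S$. Then $\|F\|_\infty\le2MB$, $|v'|\le4MB\sqrt Q$, and

$$v'(s_{A,j})=\sum_m\beta_mF_m(s_{A,j})\sum_{u=1}^{M-1}e^{2\pi iu(j-m)/M}.$$

On a circle, $F_m$ is a trigonometric polynomial of degree at most $k$, while the last exponential has frequency $ut$. So $v'$ has at most $(2k+1)M$ frequencies on each circle, all with $|\omega|\ge t-k$. Write

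$$I_Sv_\beta-F=(I_SF-F)+\mathcal Jv'-I_S\mathcal Rv'.$$

By Cauchy–Schwarz, (5), (6) and (8), the squared $L^2(P)$ norms of the three terms are at most

$$\frac{CM^2B^2d^{2k}}{\sqrt Q},\qquad\frac{CM^3B^2Q^2}{t-k},\qquad C\,\Gamma^2M^2B^2Q^3\delta^{-2}\rho^{2(t-k)}.$$

These bounds do not depend on $\beta$. Choose $Q$ to make the first at most $\varepsilon^2/9$. By (7), we can then choose $t$ to do the same for the other two.

Suppose H2 holds. For $u\ge t_0$ and $|j|\le u$, take $l\in\{u^2,u^2+1\}$ with the parity of $j$. Stirling's formula gives $\mathbb P(\zeta_l=j)\ge c/u$, so $b(u)\ge cu^{-2a-1}$. Also $\rho^2\le e^{-\delta^2}$. Thus $Q$, $t_0$, $t$, $|S|=QN$ and $1/b(N)$ are all polynomially bounded in $MBd/\varepsilon$. ∎

## D Proofs of the main results

**Proof of Theorem 1.** For a label-blind scheme, the quadratic part of (1) depends only on the inputs. The linear part is a sum over samples. Conditionally on the inputs, therefore, $\hat f=\sum_iG_i(Y_i)$ for fixed maps $G_i:\mathbb R\to\mathcal H$ that are bounded on bounded sets.

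1. With binary labels, $2\hat f-1$ lies in a space of dimension at most $n+1$ that does not depend on $T$. By Bessel's inequality, the squared norms of the projections of the $\chi_T$ on this space sum to at most $n+1$. Average over $T$.

2. Condition also on the noise and on the test point $x$, and regard $\hat f(x)$ as a function of $w$. It is a sum of $n$ bounded functions, the $i$-th depending only on $\langle w,X_i\rangle$. Its degree-$j$ harmonic component thus lies in the span of the zonal harmonics with poles $X_i/\sqrt d$. This span does not depend on $x$. Let $\phi_1,\dots,\phi_r$, with $r\le n$, be an orthonormal basis of it.

   The degree-$j$ component of $w\mapsto g(\langle w,x\rangle)$ has norm $a_j$. It is a multiple of the reproducing kernel of the degree-$j$ harmonics at $x/\sqrt d$, whose squared norm is $N_j$. Its squared distance to the span is therefore $a_j^2\big(1-N_j^{-1}\sum_i\phi_i(x/\sqrt d)^2\big)$. The mean over $x$ is $a_j^2(1-r/N_j)$. Sum over $j$. ∎

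**Proof of Theorem 2.** Let $T$ be the set of relevant coordinates. For $u,x\in\{-1,0,1\}^d$, write $u\preceq x$ if $u$ is a masked version of $x$, and let $|u|$ be the number of nonzero entries. Define

$$g(u)=\min\{f_\star(x):x\in\{\pm1\}^d,\ u\preceq x\}.$$

Then $g$ depends only on $u_T$, equals $f_\star$ on the cube, and vanishes on all views of class 0.

*A representative of $g$ in $\mathcal H$.* Let $S_T$ be the set of points of $\{-1,0,1\}^d$ supported in $T$. Polynomials of degree at most $2k$ interpolate arbitrary values on $S_T$. Hence

$$K_{S_T}\succeq d^{-2k}\Big(\sum_{l\le2k}h_l\langle s,s'\rangle^l\Big)_{s,s'}\succeq cd^{-2k}I.$$

So some $G=\sum_{s\in S_T}a_sK(\cdot,s)$ equals $g$ on $S_T$, with $A:=\sum_s|a_s|\le Cd^{2k}$. Since $G(u)$ also depends only on $u_T$, we have $G=g$ on all of $\{-1,0,1\}^d$.

*An energy identity.* Let $\mu$ be the training measure in (1). Put $e=\hat f-G$ and $\mathcal E=\int e(u)^2d\mu$. Optimality of $\hat f$ in the direction $e$ reads

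$$\mathcal E+\lambda\|e\|_{\mathcal H}^2=\int(y-g(u))\,e(u)\,d\mu-\lambda\sum_{s\in S_T}a_se(s). \tag{9}$$

The factor $y-g(u)$ vanishes except on masked views of class 1 with $g(u)=0$. These have total mass at most $\gamma$.

*Pointwise bounds.* Let $\gamma_i\in\{1,\gamma\}$ be the masking probability of sample $i$. If $u\preceq X_i$ and $|u|\le D$, then

$$e(u)^2\le Cd^D\,\mathbb E_m\,e(X_i\odot m)^2\le\frac{Cnd^D}{\alpha\gamma_i}\,\mathcal E. \tag{10}$$

In case (b), the first inequality holds because each admissible mask has probability at least $(d+1)^{-k}$. In case (a), $m\mapsto e(X_i\odot m)$ is a polynomial of degree at most $D$ on $\{0,1\}^d$. Expand it in the orthonormal product basis of the Bernoulli measure. At most $(d+1)^D$ basis functions occur, each bounded by $C$, and Cauchy–Schwarz gives the inequality.

Suppose $g(u)=0$ and $|u|\le D$. Some sign pattern on $\operatorname{supp}(u)\cup T$ extends $u$ and has label 0. By richness it occurs in the sample, so (10) holds with $\gamma_i=1$.

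In case (a), views may have $|u|>D$. If $g(u)=0$, then $g(v)=0$ for all $v\preceq u$, and Möbius inversion gives

$$e(u)=\sum_{v\preceq u,\ |v|\le D}\ \sum_{v'\preceq v}(-1)^{|v|-|v'|}e(v').$$

Thus, in both cases, $e(u)^2\le B_0\mathcal E$ for every masked view with $g(u)=0$, where $B_0=Cnd^{3D}/\alpha$. Richness and (10) also give $e(s)^2\le B_0\mathcal E/\gamma$ for $s\in S_T$.

*Conclusion.* Insert these bounds in (9), with $\lambda=\gamma^{3/2}$:

$$\mathcal E+\gamma^{3/2}\|e\|_{\mathcal H}^2\le\gamma(1+A)\sqrt{B_0\mathcal E}\le\mathcal E+\tfrac14B_0(1+A)^2\gamma^2 .$$

Hence $\|e\|_{\mathcal H}^2\le Cnd^{3D+4k}\sqrt\gamma/\alpha\le\varepsilon^2$. On the cube, $|\hat f-f_\star|=|e|\le\|e\|_{\mathcal H}$. ∎

**Proof of Theorem 3.** In case 1, consider the algebra generated by the coordinates of $x$ and the averages $\bar\psi$ with $\psi$ continuous. It separates the points of the compact space $(\mathcal Z^n/\mathfrak S_n)\times\mathbb S$. By the Stone–Weierstrass theorem and (3), $\mathcal A$ is a uniform limit of rules of the form (2). It therefore suffices to treat (2) under H1, and to bound the cost under H2.

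Apply Lemma 1 to each power in (2), with $J=\lceil C\log(2R/\varepsilon)\rceil$. After renaming the functions, $\mathcal A(Z)$ is uniformly within $\varepsilon/3$ of

$$\sum_{m\le M}\frac{F_m}{\bar w_m},\qquad w_m:\mathcal Z\to[7/8,9/8].$$

Here $M$ and $B=\max(1,\max_m\|F_m\|_\infty)$ are at most $(2R/\varepsilon)^C$. For each $w_m$, add a term with weight $2-w_m$ and polynomial zero. We may then assume that $\sum_mw_m(z)=M$ for every $z$.

Take $S$ from Proposition 2, with accuracy $\varepsilon/3$. Define the scheme as follows:

> Given $z$, output the input $s\in S$ with probability $w_{m(s)}(z)/|S|$, and give it the label $MF_{m(s)}(s)/w_{m(s)}(z)$.

The probabilities sum to one because the colour classes have equal size. Put $\beta_m=1/\bar w_m\in[0,2]$. Expanding the squares shows that, up to a constant, (1) equals

$$\frac1{|S|}\sum_{s\in S}\bar w_{m(s)}\big(f(s)-v_\beta(s)\big)^2+\lambda\|f\|_{\mathcal H}^2 .$$

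Thus $\hat f=K(\cdot,S)\big(K_S+\lambda|S|\operatorname{Diag}(\beta_{m(s)})\big)^{-1}v_\beta$. The resolvent identity gives

$$\|\hat f-I_Sv_\beta\|_\infty\le4\lambda|S|^2MB\,\|K_S^{-1}\|_{\rm op}^2 .$$

Choose $\lambda$ to make this equal to $\varepsilon/3$. The three errors add up to at most $\varepsilon$, for every $Z$. The labels are bounded by $2MB$, so the cost bound follows from Proposition 2. ∎

## E Proofs of the corollaries

**Proof of Corollary 1.** Average $\mathcal A$ over all orderings of the samples. By Jensen's inequality this does not increase the expected error. Each of the at most $(1+d+nJ)^L$ monomials becomes a monomial in $x$ times

$$\frac{(n-r)!}{n!}\sum_{i_1,\dots,i_r\text{ distinct}}\ \prod_{b\le r}\phi_b(Z_{i_b}),\qquad r\le L,\quad|\phi_b|\le1 .$$

By inclusion–exclusion over coincidences of indices, this is a combination of at most $C$ products of at most $L$ sample averages, with coefficients bounded by $C$. By (3), the averaged rule has complexity at most $(ndJB)^C$. Apply Theorem 3. ∎

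**Proof of Corollary 2.** We first find a suitable transformation of the label. Its existence is known [11, 12], and we include a proof. Let $U$ be standard Gaussian. Put $p(u)=u^2-1$ if $g$ is even, and $p(u)=u$ otherwise. We claim that $\mathbb E[\mathcal T(g(U)+\sigma\xi)p(U)]\ne0$ for some $\mathcal T$ of the form $\cos(t\,\cdot)$ or $\sin(t\,\cdot)$.

Otherwise, uniqueness of Fourier transforms gives $\mathbb E[p(U)\mathbf 1\{g(U)>s\}]=0$ for all $s$. We may assume that $g$ has positive leading coefficient. For large $s$, the set $\{g>s\}$ is $(a,\infty)$ or $(-\infty,-b)\cup(a,\infty)$, with $a,b>1$. The expectation is positive if $p=u^2-1$, or if the set is a half-line. In the remaining case it vanishes only if $a=b$. This would give $g(a)=g(-a)$ for infinitely many $a$, although $g$ is not even. The claim follows.

Since $\langle w,X\rangle$ converges in law to $U$ with bounded moments, $c_d=\mathbb E[\mathcal T(Y)p(\langle w,X\rangle)]$ is bounded away from zero for large $d$. It does not depend on $w$. Below we use the bound $\|\langle v,\cdot\rangle\|_{L^j(P)}\le C_j\|v\|$.

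*If $g$ is not even*, put $\hat w=(nc_d)^{-1}\sum_i\mathcal T(Y_i)X_i$. By symmetry, $\mathbb E\hat w=w$. Since $\|\mathcal T(Y_i)X_i\|\le\sqrt d$, the Marcinkiewicz–Zygmund inequality gives $\mathbb E\|\hat w-w\|^{2j}\le C_j(d/n)^j$. By Taylor expansion of $g$ and Hölder's inequality, the rule $x\mapsto g(\langle\hat w,x\rangle)$ has expected error at most $Cd/n$.

*If $g$ is even*, write $g(u)=g_0(u^2)$ and put

$$\hat\Pi=\frac Id+\frac{d-1}{d\,c_d\,n}\sum_i\mathcal T(Y_i)(X_iX_i^\top-I).$$

By symmetry, $\mathbb E\hat\Pi=ww^\top$. Let $\Delta=\|\hat\Pi-ww^\top\|_{\rm op}$. For a unit vector $v$, the variable $\mathcal T(Y)(\langle v,X\rangle^2-1)$ is sub-exponential with an absolute constant. Bernstein's inequality on a $1/4$-net gives $\mathbb E\Delta^{2j}\le C_j(d/n)^j$.

Expand $\hat\Pi^L$ around $ww^\top$. Every term containing a factor $ww^\top$ has rank at most one. So $\hat\Pi^L-ww^\top$ has nuclear norm at most $(1+\Delta)^L-1+d\Delta^L$. Take $L=1+\lceil2/\delta\rceil$, so that $d(d/n)^{L/2}\le(d/n)^{1/2}$. Then $x^\top\hat\Pi^Lx-\langle w,x\rangle^2$ has $L^j$ norm at most $C_j\sqrt{d/n}$, jointly in the data and in $x$. As before, the rule $x\mapsto g_0(x^\top\hat\Pi^Lx)$ has expected error at most $Cd/n$.

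Both rules are polynomials of fixed degree in $x$ and in the bounded variables $\mathcal T(Y_i)$, $\mathcal T(Y_i)X_{ia}/\sqrt d$ and $\mathcal T(Y_i)X_{ia}X_{ib}/d$. Their coefficients are at most $d^C$. Apply Corollary 1 with $\varepsilon=\frac12\sqrt{d/n}$. ∎

**Proof of Corollary 3.** For $|T|\le k$, let $\psi_T(z)=y\chi_T(x)$. Its mean is the Fourier coefficient of $f_\star$ at $T$. For $L=\lceil C\log d\rceil$, define the polynomial

$$\Theta(t)=t\,\mathbb P\big(\mathrm{Bin}(L,t^2)\ge Lc_0^2/4\big).$$

It has degree at most $2L+1$, coefficients at most $3^L$ in modulus, and satisfies $|\Theta|\le1$ on $[-1,1]$. By Hoeffding's inequality, $|\Theta(t)|\le d^{-k}$ for $|t|\le c_0/3$, and $|\Theta(t)-t|\le d^{-k}$ for $2c_0/3\le|t|\le1$. The rule $\sum_{|T|\le k}\Theta(\bar\psi_T)\chi_T$ has complexity at most $d^C$.

For $n\ge C\log d$, all the $\bar\psi_T$ are within $c_0/3$ of their means, except with probability $d^{-k-1}$. The exceptional event and the zero coefficients each contribute at most $C/d$ to the expected error. By Parseval's identity there are at most $c_0^{-2}$ nonzero coefficients, and each contributes at most $2/n+2d^{-2k}$. Apply Theorem 3 with $\varepsilon=d^{-1/2}$. ∎
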